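\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\gT}{\mathfrak T}
\newcommand{\gR}{\mathfrak R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\diag}{diag}

\newcounter{ssn}[section]
\newcommand{\ssun}[1]{\par\medskip\noindent\stepcounter{ssn}%
\textbf{\arabic{section}.\arabic{ssn}~~#1.}\ }
\newenvironment{proof}[1][Proof]%
{\par\smallskip\noindent\textit{#1.}\ }{~$\bullet$\par\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
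\newtheorem{corollary}{Corollary}

\title{Attainable sets for Lorentzian cones and\\
undecidability of causality on Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be the semidirect product of $\SL(n+1,\R)$ and the space of forms of
degree $m$. For suitable fixed $n$ and $m$ we prove that no algorithm can tell
the rational left invariant Lorentzian metrics on $G$ which have closed
timelike curves from the globally hyperbolic ones. Thus controllability and
globality of a Lorentzian cone, and all conditions of the standard causal
hierarchy, are undecidable for homogeneous spacetimes of a fixed large
dimension. On a fixed solvable group, no algorithm can tell the metrics whose
attainable set is a halfspace from the globally hyperbolic ones.
\end{abstract}

\section{Introduction}
Consider a connected Lie group $G$ and a closed convex cone $C$ with nonempty
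interior in its Lie algebra $\cG$. The {\it control} of a piecewise smooth
curve $\ga$ in $G$ is the function $u=\ga^{-1}\ga'$ with values in $\cG$.
We write $\gT(C)$ for the family of curves with controls in $C$. The points
which these curves reach from the identity $e$ form a semigroup; its closure
$\gR(C)$ is the attainable set. As in \cite{Gi}, we set
$$H(C)=\{\xi\in\cG:\ \exp(\R^+\xi)\subseteq\gR(C)\}$$
and call $C$ {\it controllable} when $\gR(C)=G$ and {\it global} when $H(C)=C$.
A basic problem of the theory of Lie semigroups is to recognize these two
properties from the pair $(\cG,C)$; see \cite{HN}.

For simply connected nilpotent groups, Hilgert, Hofmann, and Lawson \cite{HHL}
showed that $C$ is controllable precisely when $\Int C$ meets $[\cG,\cG]$.
By Lawson's theorem \cite{La}, in the simply connected solvable case
\begin{equation}\label{lawson}
\gR(C)=G\quad\Longleftrightarrow\quad
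\Int C\ \mbox{meets each subalgebra of codimension one}.
\end{equation}
Gichev \cite{Gi} studied cones which only touch such a subalgebra. For
extensions of nilpotent groups by $\R$, under a condition on the action of
$\R$, he found that contact of a high enough degree forces $\gR(C)$ to be
a whole halfspace. A cone of this kind is neither controllable nor global.

We deal with Lorentzian cones. For them the three cases just described are the
only possible ones (Lemma~\ref{tri}), and the problem is that of causality in
a homogeneous spacetime. Controllability means that there are closed timelike
curves, as in G\"odel's universe \cite{Go}. The halfspace case is the
``Galilean'' causal structure known from Schr\"odinger spacetimes \cite{BHR}.
Causality has been worked out for several classes of metrics, among them
G\"odel type metrics \cite{RT}, bi-invariant metrics \cite{Hi}, and metrics on
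particular groups of low dimension \cite{Le}; see \cite{Po} for related recent
work on sub-Lorentzian structures. In view of (\ref{lawson}), one might expect
algebraic criteria to exist in general.

We shall prove that they do not exist. On one fixed Lie group we construct
a polynomial curve of left invariant Lorentzian metrics with the following
property: the metric with number $s\in\N$ has closed timelike curves through
all points if the $s$-th Turing machine halts, and is globally hyperbolic
otherwise. These are the two ends of the causal hierarchy, so all its steps are
undecidable. On simply connected solvable groups the existence of closed
timelike curves is decidable, by (\ref{lawson}) and Tarski's theorem.
Nevertheless, we obtain a similar curve on a solvable group, with the halfspace
in the place of the whole group. Here the boundary of the halfspace is a
subgroup which is not normal, in contrast with \cite{Gi}. The dimensions of our
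groups are large, and no field equations are imposed on the metrics.

The closest undecidability results known to us are due to Shevchenko, J.~Liu,
and X.~Liu \cite{SLL}. They concern stability of polynomial vector fields; the
same paper reports an application to controllability of polynomial systems. It
also uses Diophantine equations, averages along flows, and the Veronese map.
For us the difficulty is that the system has to be invariant under a transitive
group and that its control domain is a round cone of full dimension, so no
differential equation can be imposed on the trajectories. We use the fact that
the evaluation functionals on a space of polynomials lie on a Lorentzian light
cone. This allows us to plant an arbitrary polynomial flow with a polynomial
cost in a left invariant metric. A closed orbit of negative cost then fills the
group or the halfspace. In the opposite case we produce a time function; the
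second degree of contact of the cone is what makes its levels Cauchy
hypersurfaces.

The alternative between closed curves of negative action and subsolutions of a
Hamilton--Jacobi equation is borrowed from the theory of Ma\~n\'e's critical
value \cite{CIPP}. The passage from integer to real unknowns is Richardson's
\cite{Ri}.

\section{Preliminaries and statement of the results}
\ssun{Lorentzian cones}
All finite dimensional spaces carry fixed euclidean norms; $c$ stands for
positive constants which may change from line to line. A quadratic form is
Lorentzian if its signature is $(+,-,\dots,-)$. We describe a left invariant
Lorentzian metric by its dual form $Q$ on $\cG^*$. A nonzero vector $v\in\cG$
is timelike if and only if $Q$ is negative definite on the annihilator of $v$.
If $v$ is declared future directed, then the future cone $C$ and its dual are
\begin{equation}\label{dual}
C^*=\{\eta:\ Q(\eta)\geq0,\ \eta(v)\geq0\},\qquad
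C=\{u:\ \eta(u)\geq0\ \mbox{for all}\ \eta\in C^*\}.
\end{equation}
The nonzero boundary points of $C$ are the vectors $p=Q(\eta,\cdot)$, where
$\eta\in C^*\setminus\{0\}$ and $Q(\eta)=0$. For these $p$ and $\eta$,
\begin{equation}\label{tangent}
\Int C+\R p=\{u\in\cG:\ \eta(u)>0\}.
\end{equation}
From now on $C$ is Lorentzian.

\ssun{Causality}
We follow the terminology of \cite{MS}. Let $I$ be the chronological future of
$e$, that is, the set of endpoints of curves in $\gT(\Int C)$ which start at $e$
and are defined on nondegenerate segments. It is an open semigroup, dense in
$\gR(C)$ and equal to $\Int\gR(C)$. Since $G$ is connected, $e\in I$ implies
$I=G$. Hence $C$ is controllable if and only if there is a closed timelike
curve, and then every point lies in the future of every point.

The metric is future (past) {\it distinguishing} if different points have
different chronological futures (pasts). It is {\it globally hyperbolic} if
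some hypersurface meets each inextendible causal curve exactly once. All other
conditions of the causal hierarchy follow from global hyperbolicity, and for
left invariant metrics each of them excludes closed timelike curves.

Lengths of curves always refer to the left invariant Riemannian metric defined
by the norm in $\cG$. Recall that $H(C)$ is a closed convex cone and that
$H(C)\cap-H(C)$ is the Lie algebra of the closed subgroup
$U=\gR(C)\cap\gR(C)^{-1}$ \cite{HN}. The next two lemmas use standard arguments
(cf.\ \cite{HN}, \cite{BS}).

\begin{lemma}\label{tri}
If the lengths of curves in $\gT(C)$ starting at $e$ tend to zero as their
endpoints tend to $e$, then $C$ is global. Otherwise either $C$ is controllable
or $H(C)$ is a halfspace bounded by a subalgebra.
\end{lemma}
\begin{proof}
Choose $\zeta\in\cG^*$ with $\zeta(u)\geq|u|$ on $C$. For a curve of small
length $\La$, the logarithm of the endpoint equals $\int u\,dt+O(\La^2)$, where
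$\int u\,dt\in C$ and $\zeta(\int u\,dt)\geq\La$. Let $\xi\in H(C)$. In the first
case it follows that the curves which end close enough to $\exp(t\xi)$ have
length $O(t)$ as $t\to+0$. Therefore $\dist(t\xi,C)=O(t^2)$ and $\xi\in C$.

In the second case there are curves of length at least $a>0$ whose endpoints
tend to $e$. Parametrize them by length. A subsequence converges uniformly on
$[0,a]$ to a Lipschitz curve $\ga$, and the controls converge weakly. Thus the
control of $\ga$ lies almost everywhere in the closed convex set
$C\cap\{\zeta\geq1\}$. The initial and the final parts of our curves show that
$\ga(t)$ and $\ga(t)^{-1}$ belong to $\gR(C)$. Hence $\ga$ lies in $U$, and
$\R p\subseteq H(C)$ for some nonzero $p\in C$. The closure of $C+\R p$ is $\cG$
or, by (\ref{tangent}), a halfspace. The same is then true for $H(C)$.
\end{proof}

\begin{lemma}\label{steep}
Suppose that $\tau\in C^1(G)$ satisfies
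$\frac d{dt}\tau(g\exp tu)|_{t=0}\geq c|u|$ for all $g\in G$ and $u\in C$.
Then $C$ is global and the metric is globally hyperbolic.
\end{lemma}
\begin{proof}
The increment of $\tau$ along a causal curve is at least $c$ times its length.
So the first case of Lemma~\ref{tri} takes place. Since the Riemannian metric is
complete, an inextendible causal curve has infinite length in both directions.
Consequently it meets each level of $\tau$ exactly once.
\end{proof}

\ssun{Degree of contact}
The contact of $C^*$ with its supporting hyperplanes has degree two. We need
this in a uniform version.

\begin{lemma}\label{contact}
Let $v\in\Int C$. There is $c>0$, and for each $u\in C$ there is a
one-dimensional subspace $\ell_u\subset\cG^*$, such that
\begin{equation}\label{cont}
\eta(v)\,\eta(u)\geq c|u|\left(Q(\eta)+\dist(\eta,\ell_u)^2\right)
\quad\mbox{for all}\quad\eta\in C^*.
\end{equation}
\end{lemma}
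\begin{proof}
Take coordinates in which $\eta=(\eta_0,\eta')$ and $Q(\eta)=\eta_0^2-|\eta'|^2$.
We may use the norms of these coordinates and assume that $u=(1,u')$,
$|u'|\leq1$. Then
$$2\eta_0\,\eta(u)=Q(\eta)+|\eta'+\eta_0u'|^2+\eta_0^2(1-|u'|^2).$$
It remains to put $\ell_u=\R(1,-u')$ and to note that $\eta(v)\geq c\eta_0$ on
$C^*$.
\end{proof}

\ssun{Two semidirect products}
Let a connected Lie group $L$ with Lie algebra $\cL$ act on a manifold $M$ from
the right. For a function $f$ on $M$ put $(lf)(X)=f(Xl)$; elements of $\cL$ act
on functions as vector fields. If $V$ is an invariant finite dimensional space
of functions, then $G=L\ltimes V$ is a group with the product
$$(l_1,f_1)(l_2,f_2)=(l_1l_2,\,f_1+l_1f_2).$$
We regard $V$ both as a subgroup of $G$ and as an ideal of $\cG=\cL\oplus V$.
A curve $(l,f)$ has the control $(\xi,h)$ if
\begin{equation}\label{ode}
l'=l\xi,\qquad f'=lh.
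\end{equation}
Covectors are written as $(\omega,\mu)\in\cL^*\oplus V^*$, and $\de_X\in V^*$ is
the evaluation at $X$.

Let $\cP_j$ be the space of polynomials of degree at most $j$ on $\R^n$, and let
$m\geq4$ be even. We use two cases of the construction, each with a
distinguished positive function $v\in V$.

\smallskip
{\it The group $G_{n,m}$.} Here $M$ consists of nonzero rows
$X=(X_0,\dots,X_n)$, $L=\SL(n+1,\R)$, $V$ is the space of forms of degree $m$,
and $v=|X|^m$. We identify $\R^n$ with the hyperplane $X_0=1$ and, accordingly,
$V$ with $\cP_m$.

\smallskip
{\it The group $S_{n,m}$.} Here $M=\R^n$, $L$ consists of the maps
$x\mapsto ax+b$ with $a>0$, $b\in\R^n$,
$$V=\cP_{m-1}\oplus\R|x|^m,\qquad v=1+|x|^m.$$
This group is solvable and simply connected. Define $\chi\in V^*$ by
$\chi(|x|^m)=1$ and $\chi(\cP_{m-1})=0$. Then $\chi(lf)=a^m\chi(f)$, so
$$S^+_{n,m}=\{(l,f):\ \chi(f)\geq0\}$$
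is a semigroup. It is a halfspace bounded by the subgroup $L\ltimes\cP_{m-1}$.

\smallskip
In both cases $L$ contains the translations of $\R^n$. Fix a basis
$E_1,\dots,E_d$ of $\cL$ consisting of vector fields with integer coefficients,
such that $E_j=\partial/\partial x_j$ on $\R^n$ for $j\leq n$. Together with the
monomials (and $|x|^m$ in the second case) it gives a basis of $\cG$. A metric is
{\it rational} if its matrix in this basis is rational.

In the first case, we extend any $\vf\in C^1(\R^n)$ to the set $X_0\neq0$ as
$X_0^m\vf(x)$, where $x=(X_1,\dots,X_n)/X_0$, and keep the same letter for the
extension. Its gradient equals
$X_0^{m-1}(m\vf-x\cdot\nabla\vf,\,\nabla\vf)$. Hence, if
\begin{equation}\label{growth}
|\vf|+|\nabla\vf|=O(|x|^{m-3})\quad\mbox{as}\quad x\to\infty,
\end{equation}
then, setting $\vf=0$ for $X_0=0$, we get a function in $C^1(M)$. In both cases
there is a constant $c_0=c_0(n,m)$ such that, on $\R^n$,
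\begin{equation}\label{czero}
\sum_{i=1}^d(E_i\vf)^2\leq c_0(1+|x|^2)^2(|\vf|+|\nabla\vf|)^2.
\end{equation}

\ssun{Diophantine sets}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Ma}, for each
recursively enumerable set $A\subseteq\N$ there are $k\geq1$ and a polynomial
$P\in\Z[s,y_1,\dots,y_k]$ such that, for $s\in\N$,
\begin{equation}\label{dprm}
s\in A\quad\Longleftrightarrow\quad P(s,y)=0\ \mbox{for some}\ y\in\Z^k.
\end{equation}

\ssun{Statement of the main results}
A {\it polynomial family} on one of our groups is a family of left invariant
Lorentzian metrics, indexed by $s\in\R$, whose matrix entries belong to $\Z[s]$
and for which $v$ is timelike. The future cones containing $v$ are denoted by
$C_s$.

\begin{theorem}\label{T1}
Let $A\subseteq\N$ be recursively enumerable, $k$ be as in (\ref{dprm}),
$n=3k+2$, and let $m$ be a sufficiently large multiple of $8$. Then $G_{n,m}$
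carries a polynomial family such that, for $s\in\N$:
\begin{itemize}
\item[\rm(a)] if $s\in A$, then $\gR(C_s)=G_{n,m}$, and closed timelike curves
pass through all points;
\item[\rm(b)] if $s\notin A$, then $C_s$ is global and the metric is globally
hyperbolic.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T2}
For the same $A,n,m$, the solvable group $S_{n,m}$ carries a polynomial family
without closed causal curves such that, for $s\in\N$:
\begin{itemize}
\item[\rm(a)] if $s\in A$, then $\gR(C_s)=S^+_{n,m}$, and the metric is neither
future nor past distinguishing;
\item[\rm(b)] if $s\notin A$, then $C_s$ is global and the metric is globally
hyperbolic.
\end{itemize}
\end{theorem}

\begin{corollary}\label{C1}
There are $n$ and $m$ for which each of the following properties of a rational
left invariant Lorentzian metric is algorithmically undecidable:
\begin{itemize}
\item[\rm(a)] on $G_{n,m}$: controllability and globality of the cone, and any
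property which follows from global hyperbolicity and excludes closed timelike
curves;
\item[\rm(b)] on $S_{n,m}$: globality of the cone, the equality
$\gR(C)=S^+_{n,m}$, and any property which follows from global hyperbolicity and
implies that the metric is future or past distinguishing.
\end{itemize}
The set of all real metrics with any one of these properties is not
semialgebraic, nor definable in any o-minimal expansion of the real field. The
rational metrics on $G_{n,m}$ with closed timelike curves form a many-one
complete recursively enumerable set.
\end{corollary}

\begin{corollary}\label{C2}
There is a compact manifold $\Gamma\backslash G_{n,m}$, with $\Gamma$ discrete,
on which the existence of a contractible closed timelike curve is undecidable
for the locally homogeneous metrics induced by rational left invariant
Lorentzian ones.
\end{corollary}

\section{Diophantine equations and closed orbits}
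In this section $A$ and $P$ are as in (\ref{dprm}). Points of $\R^n$, $n=3k+2$,
are written as
$$x=(y,z_0,z_1,\dots,z_k)\in\R^k\times\mathbb C^{k+1},$$
and $r=1+s^2+|x|^2$. Degrees and gradients refer to $x$ unless stated otherwise.
Given a vector field $F$ and a function $W$ on $\R^n$, we call a solution of
$x'=F(x)$ a {\it negative orbit} of $(F,W)$ if, for some $T>0$,
$$x(T)=x(0),\qquad\int_0^TW(x(t))\,dt<0.$$

\begin{lemma}\label{flow}
There exist a vector field $F_0$ and a function $W_0$ on $\R^n$, polynomial in
$(s,x)$ with integer coefficients, and positive integers $c_1,D$ such that
$F_0r=0$, the degrees of $F_0$ and $W_0$ are at most $2D$, and:
\begin{itemize}
\item[\rm(a)] if $s\in A$, then $(F_0,W_0)$ has a negative orbit;
\item[\rm(b)] if $s\in\N\setminus A$, then some smooth function $\vf_0$ on $\R^n$
satisfies
$$W_0+F_0\vf_0\geq1,\qquad|\vf_0|+|\nabla\vf_0|\leq c_1r^D.$$
\end{itemize}
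\end{lemma}
\begin{proof}
Choose $R\in\Z[s,y]$ such that $R\geq1$ and $R(s,y)\geq2|\nabla_yP(s,y')|^2$
whenever $\max_j|y_j-y'_j|\leq\frac12$. A large multiple of a power of
$1+s^2+|y|^2$ will do. For $s\in\N\setminus A$ we have
\begin{equation}\label{rich}
8P^2+R\sum_{j=1}^k\sin^2\pi y_j\geq2\quad\mbox{for all}\quad y\in\R^k.
\end{equation}
This is clear if $|P(s,y)|\geq\frac12$. Otherwise let $y^*$ be an integer point
nearest to $y$. Since $|P(s,y^*)|\geq1$, the mean value theorem gives
$\frac R2|y-y^*|^2\geq\frac14$, while $\sum\sin^2\pi y_j\geq4|y-y^*|^2$.

Let $\Theta$ be the quadratic vector field with the flow
$$\theta_t(x)=(y,\,e^{it}z_0,\,e^{iy_1t}z_1,\dots,e^{iy_kt}z_k).$$
This flow preserves $r$. Put
$$J=9(1+R|y|^2)^2,\qquad\rho=1+J|z_0-1|^2,$$
$$F_0=\rho\,\Theta,\qquad W_0=8P^2-1+R\sum_{j=1}^k|z_j-1|^2.$$

(a) Let $y\in\Z^k$ and $P(s,y)=0$. The $\theta$-orbit of $x=(y,1,\dots,1)$ has
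period $2\pi$. After a change of time it becomes a closed orbit of $F_0$, and the
integral of $W_0$ over the latter equals
$\int_0^{2\pi}(W_0/\rho)(\theta_tx)\,dt$. As $y_j$ is an integer,
$|e^{iy_jt}-1|\leq|y_j|\,|e^{it}-1|$. Therefore
$$\frac1{2\pi}\int_0^{2\pi}\frac{W_0}{\rho}(\theta_tx)\,dt\leq
\frac{R|y|^2}J-\frac1{2\pi}\int_0^{2\pi}\frac{dt}{1+2J(1-\cos t)}
<\frac1{3\sqrt J}-\frac1{\sqrt{1+4J}}<0.$$

(b) Put $\psi=(W_0-1)/\rho$. The map $\theta_{2\pi}$ preserves $y$ and $\rho$, and
$$|z_j-1|^2+|e^{2\pi iy_j}z_j-1|^2\geq
{\textstyle\frac12}|1-e^{-2\pi iy_j}|^2=2\sin^2\pi y_j.$$
By (\ref{rich}), $\psi+\psi\circ\theta_{2\pi}\geq0$. Hence
$\int_0^{4\pi}\psi(\theta_tx)\,dt\geq0$ for every $x$. For the function
$$\vf_0(x)=\int_0^{4\pi}\Bigl(1-\frac t{4\pi}\Bigr)\psi(\theta_tx)\,dt$$
integration by parts yields
$$\Theta\vf_0(x)=-\psi(x)+\frac1{4\pi}\int_0^{4\pi}\psi(\theta_tx)\,dt
\geq-\psi(x).$$
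Multiplying by $\rho$, we get $F_0\vf_0\geq1-W_0$. Since $\rho\geq1$, both
$\psi$ and $\nabla\psi$ are bounded by a polynomial in $(s,x)$. Moreover,
$\theta_t$ preserves $r$, and $\|d_x\theta_t\|\leq1+4\pi|x|$ for
$0\leq t\leq4\pi$. This gives the bound for $\vf_0$ with $c_1$ and $D$
independent of $s$. Finally, we increase $D$ so that $2D$ bounds the degrees.
\end{proof}

A control system with an open control domain can leave the orbits of a vector
field. We now speed the field up, in order to make such deviations expensive.

\begin{lemma}\label{fast}
Let $m\geq8D+8$ be divisible by $8$, and let $c_0$ be as in (\ref{czero}). There
exist a vector field $F$ of degree less than $m$ and a function $W$ of degree at
most $2m-2$, polynomial in $(s,x)$ with integer coefficients, such that:
\begin{itemize}
\item[\rm(a)] if $s\in A$, then $(F,W)$ has a negative orbit;
\item[\rm(b)] if $s\in\N\setminus A$, then some smooth function $\vf$ on $\R^n$
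satisfies (\ref{growth}) and
\begin{equation}\label{sub}
W+F\vf-c_0(1+|x|^2)^2(|\vf|+|\nabla\vf|)^2\geq
{\textstyle\frac12}(1+|x|^2)^{m/2}.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
For a positive integer $\kappa$ put
$$F=\kappa\,r^{3m/8}F_0,\qquad W=r^{m/2}W_0.$$
The bounds for the degrees hold because $2D<m/4$. Assertion (a) holds because
$r$ is constant on the orbits of $F_0$. In case (b) put
$\vf=\kappa^{-1}r^{m/8}\vf_0$. Then
$$W+F\vf=r^{m/2}(W_0+F_0\vf_0)\geq r^{m/2}.$$
Since $|\nabla r|\leq r$ and $\frac m8+D\leq\frac m4-1$,
$$|\vf|+|\nabla\vf|\leq mc_1\kappa^{-1}r^{m/4-1}.$$
This implies (\ref{growth}). It also shows that the term subtracted in
(\ref{sub}) is at most $c_0m^2c_1^2\kappa^{-2}r^{m/2}$. Thus it suffices to take
$\kappa^2\geq2c_0m^2c_1^2$, and this choice does not depend on $s$.
\end{proof}

\section{Construction of the cones}
In this section $G$ is either of the groups $G_{n,m}$, $S_{n,m}$. The first lemma
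puts all evaluations on one light cone.

\begin{lemma}\label{veronese}
There is a rational quadratic form $B$ on $V^*$ which vanishes at $\de_x$ for all
$x\in\R^n$, is negative definite on the hyperplane $\mu(v)=0$, and takes a
positive value. For $S_{n,m}$ it can be chosen so that $B(\chi,\mu)=\mu(p)$ for
some $p\in\cP_{m-1}$ and all $\mu\in V^*$.
\end{lemma}
\begin{proof}
For $G_{n,m}$ we have $v^2=(1+|x|^2)^m=\sum_{|\al|\leq m}c_\al x^{2\al}$ on $\R^n$,
with positive integers $c_\al$. The form
$$B(\mu)=\mu(v)^2-\sum_{|\al|\leq m}c_\al\,\mu(x^\al)^2$$
has the first two properties.

For $S_{n,m}$ take a rational $\ep\in(0,1)$ and put
$$q=|x|^2+|x|^4+\dots+|x|^{m-2},\qquad w=v+\ep q.$$
Then $w^2$ is a monic polynomial of degree $m$ in $|x|^2$, and all its
coefficients are at least $\ep$. Hence
$w^2=|x|^{2m}+\sum_{|\al|<m}c_\al x^{2\al}$ with rational $c_\al\geq\ep$. The form
$$B(\mu)=\mu(w)^2-\mu(|x|^m)^2-\sum_{|\al|<m}c_\al\,\mu(x^\al)^2$$
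vanishes at all $\de_x$. If $\mu(v)=0$, then
$\mu(w)^2=\ep^2\mu(q)^2\leq c\,\ep^2\sum_{|\al|<m}\mu(x^\al)^2$, where $c$ is
independent of $\ep$. So $B$ is negative definite on this hyperplane for small
$\ep$. The formula for $B(\chi,\mu)$ holds with $p=w-|x|^m=1+\ep q$.

In both cases, take distinct $x_1,x_2\in\R^n$ and put $\mu_i=\de_{x_i}/v(x_i)$.
The functional $\mu_1-\mu_2$ is nonzero and annihilates $v$. Since
$B(\mu_i)=0$, we get $B(\mu_1+\mu_2)=-B(\mu_1-\mu_2)>0$.
\end{proof}

Let $F=\sum_{j=1}^nF_j\,\partial/\partial x_j$ with $F_j\in\cP_{m-1}$, and let
$W\in\cP_{2m-2}$. Split once and for all each monomial of degree at most $2m-2$
into two factors of degree less than $m$. This gives a representation
$W=\sum w_{\al\be}x^\al x^\be$, $|\al|,|\be|<m$, in which each nonzero
$w_{\al\be}$ is a coefficient of $W$. Put $|\omega|^2=\sum_{i=1}^d\omega(E_i)^2$
and define a quadratic form on $\cG^*$ by
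\begin{equation}\label{Q}
Q(\omega,\mu)=KB(\mu)+\sum_{\al,\be}w_{\al\be}\,\mu(x^\al)\mu(x^\be)
+\sum_{j=1}^n\omega(E_j)\,\mu(F_j)-|\omega|^2.
\end{equation}
Whatever the number $K$ is, for $x\in\R^n$ we have
\begin{equation}\label{ham}
Q(\omega,\de_x)=W(x)+\omega(\xi_x)-|\omega|^2,\quad\mbox{where}\quad
\xi_x=\sum_{j=1}^nF_j(x)E_j.
\end{equation}

\begin{lemma}\label{lor}
There is $K_0=K_0(n,m)$ with the following property. If the absolute values of
the coefficients of $F$ and $W$ do not exceed $\La\geq1$ and $K\geq K_0\La^2$,
then $Q$ is Lorentzian and $v$ is timelike. For $S_{n,m}$, in addition,
$\gR(C)\subseteq S^+_{n,m}$, there are no closed causal curves, and
\begin{equation}\label{wall}
\Int C+\R p=\{(\xi,h)\in\cG:\ \chi(h)>0\}.
\end{equation}
\end{lemma}
\begin{proof}
The absolute value of the two middle terms of (\ref{Q}) together is at most
$\frac12|\omega|^2+c\La^2|\mu|^2$. By Lemma~\ref{veronese}, for large $K_0$ the
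form $Q$ is negative definite on the annihilator of $v$ and positive at some
covector $(0,\mu)$. This proves the first assertion.

For $S_{n,m}$, the functional $\chi$ vanishes on $p$, on all $F_j$, and on all
$x^\al$ with $|\al|<m$. Hence $\eta=(0,\chi)$ satisfies $Q(\eta)=0$,
$\eta(v)=1$, and $Q(\eta,\cdot)=Kp$. Thus $\eta\in C^*$, and (\ref{wall}) is a
case of (\ref{tangent}). By (\ref{ode}), $\chi(f)$ does not decrease along a
causal curve $(l,f)$. It is constant only if the control stays in
$C\cap\ker\eta=\R^+p$, and a nonconstant curve of this kind is not closed.
\end{proof}

\section{Attainable sets}
Throughout this section $Q$ is a form (\ref{Q}) which satisfies the conditions
of Lemma~\ref{lor}, and $C$ is given by (\ref{dual}). Put
$$\Sigma=I\cap V.$$
This is an additive semigroup which includes the cone $\Int C\cap V$, and this
cone is a neighborhood of $v$ in $V$.

For each $\xi\in\cL$ we have $(\xi,tv)\in\Int C$ if $t$ is large. Therefore $I$
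projects onto $L$. Given $l\in L$, choose $(l,f_1)$ and $(l^{-1},f_2)$ in $I$.
Placing an element of $\Sigma$ between them, we get
\begin{equation}\label{conj}
h_l+l\Sigma\subseteq\Sigma,\quad\mbox{where}\quad h_l=f_1+lf_2.
\end{equation}

\begin{lemma}\label{neg}
If $(F,W)$ has a negative orbit, then $\Sigma$ contains a polynomial $f_*$ which
is negative at the origin of $\R^n$.
\end{lemma}
\begin{proof}
Let $x(t)$, $0\leq t\leq T$, be the orbit. Choose $\ep>0$ with
$\int_0^T(W(x(t))+2\ep)\,dt<0$. We claim that for each $x\in\R^n$ there is
$h\in V$ such that
\begin{equation}\label{lift}
(\xi_x,h)\in\Int C,\qquad h(x)<W(x)+2\ep.
\end{equation}
If not, then the point $(\xi_x,W(x)+\ep)$ lies outside the open convex cone
$$\{(\xi,h(x)):\ (\xi,h)\in\Int C\}\subseteq\cL\oplus\R.$$
By separation, there is a nonzero pair $(\omega,a)$ with
$$(\omega,a\de_x)\in C^*,\qquad\omega(\xi_x)+a(W(x)+\ep)\leq0.$$
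A nonzero element of $C^*$ is positive at $v$, and $v(x)>0$. So $a>0$, and we may
assume that $a=1$. Then (\ref{ham}) gives $Q(\omega,\de_x)\leq-\ep$, contrary to
(\ref{dual}).

The conditions (\ref{lift}) are open in $x$. Hence there is a piecewise constant
function $h_t$ which satisfies them at $x(t)$ for all $t\in[0,T]$. Let
$(l_t,f_t)$ be the curve which starts at $e$ and has the control
$(\xi_{x(t)},h_t)$. By (\ref{ode}), $l_t$ is the translation by $x(t)-x(0)$. Thus
$l_T$ is the identity, $f_T\in\Sigma$, and
$$f_T(x(0))=\int_0^Th_t(x(t))\,dt<0.$$
Let $l$ be the translation by $x(0)$. By (\ref{conj}), we may take
$f_*=h_l+l(Nf_T)$ with a large integer $N$.
\end{proof}

\begin{lemma}\label{all}
If $G=G_{n,m}$ and $(F,W)$ has a negative orbit, then $I=G$.
\end{lemma}
\begin{proof}
Let $\Omega$ be the closure of the set $\{f/N:\ f\in\Sigma,\ N=1,2,\dots\}$.
Since $\Sigma$ is a semigroup, $\Omega$ is a closed convex cone. For
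$f\in\Sigma$ we have $(h_l+l(Nf))/N\to lf$, so $\Omega$ is $L$-invariant by
(\ref{conj}). For $l_t=\diag(t^n,t^{-1},\dots,t^{-1})$,
$$t^{-nm}\,l_tf_*\to f_*(1,0,\dots,0)X_0^m\quad\mbox{as}\quad t\to\infty.$$
By Lemma~\ref{neg}, $-X_0^m\in\Omega$. Averaging over the rotation group, we get
$-v\in\Omega$, because $m$ is even. Hence there are $f\in\Sigma$ and $N$ for which
$-f/N$ is so close to $v$ that it lies in $\Int C$. Then $-f\in\Sigma$. Thus
$0\in\Sigma$, that is, $e\in I$.
\end{proof}

\begin{lemma}\label{half}
If $G=S_{n,m}$ and $(F,W)$ has a negative orbit, then $\gR(C)=S^+_{n,m}$.
\end{lemma}
\begin{proof}
Let $\la=\exp\xi\in L$ be the contraction $x\mapsto x/2$, and let $\ep>0$. By
(\ref{wall}), there are $(\xi,h_+)$ and $(-\xi,h_-)$ in $\Int C$ with
$\chi(h_\pm)=\ep$. Take their exponentials for $(\la,f_1)$ and $(\la^{-1},f_2)$ in
(\ref{conj}). By (\ref{ode}), the polynomial $h=h_\la$ then satisfies
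$0<\chi(h)\leq2\ep$. The series
$$\hat h=\sum_{i=0}^\infty\la^i(h-h(0))$$
converges in $V$, and $0<\chi(\hat h)\leq4\ep$. Iterating (\ref{conj}) $N$ times,
we see that
\begin{equation}\label{iter}
\hat h+Nh(0)+o(1)+\la^Nf\in\Sigma\quad\mbox{for all}\quad f\in\Sigma,
\end{equation}
where $o(1)$ does not depend on $f$ and tends to zero in $V$ as $N\to\infty$.
The closure $\overline\Sigma$ is a semigroup lying in $\gR(C)$. We prove by
induction that
\begin{equation}\label{coset}
(j+1)\hat h+\cP_j\subseteq\overline\Sigma,\qquad j=0,\dots,m-1.
\end{equation}

Let $j=0$, $t\in\R$, and let $f_*$ be as in Lemma~\ref{neg}. Denote by $a_N$ the
least positive integer for which
$$b_N=t-Nh(0)-a_Nf_*(0)>0.$$
Both $a_N$ and $b_N$ are $O(N)$. The polynomial $f=a_Nf_*+b_Nv$ belongs to
$\Sigma$. Since $v(0)=1$,
$$\la^Nf=t-Nh(0)+O(N2^{-N}).$$
By (\ref{iter}), $\hat h+t\in\overline\Sigma$.

Let $1\leq j<m$, and let $q$ be any homogeneous polynomial of degree $j$. Choose
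$b>0$ with $bv+q\in\Int C$. Then $f=2^{jN}(bv+q)\in\Sigma$, and, since
$v=1+|x|^m$,
$$\la^Nf=2^{jN}b+q+2^{(j-m)N}b|x|^m.$$
By (\ref{iter}), $\Sigma$ contains a sequence which converges to $\hat h+q$ modulo
constants. Add to it the coset $j\hat h+\cP_{j-1}\subseteq\overline\Sigma$, which
absorbs the constants. In the limit we get
$(j+1)\hat h+q+\cP_{j-1}\subseteq\overline\Sigma$. This proves (\ref{coset}).

For $j=m-1$, the coset (\ref{coset}) is the hyperplane $\chi=m\chi(\hat h)$ in
$V$. Letting $\ep\to0$, we obtain $\cP_{m-1}\subseteq\overline\Sigma$. In
particular, $\R p\subseteq H(C)$. By (\ref{wall}), $H(C)$ includes the halfspace
$\chi\geq0$ of $\cG$. So $\gR(C)$ contains $L$ and all $f\in V$ with
$\chi(f)\geq0$, and hence it includes $S^+_{n,m}$. The opposite inclusion was
proved in Lemma~\ref{lor}.
\end{proof}

\begin{lemma}\label{gh}
Let $G$ be either of the two groups, and suppose that a smooth function $\vf$
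satisfies (\ref{growth}) and (\ref{sub}). Then $C$ is global and the metric is
globally hyperbolic.
\end{lemma}
\begin{proof}
We regard $\vf$ as a function in $C^1(M)$, as in Subsection~2.4. For $X\in M$
define $\tau_X\in C^1(G)$ and $\eta_X\in\cG^*$ by
$$\tau_X(l,f)=f(X)+\vf(Xl),\qquad\eta_X(\xi,h)=(\xi\vf)(X)+h(X).$$
By (\ref{ode}), for $g=(l,f)$ and $u\in\cG$,
\begin{equation}\label{dtau}
\frac d{dt}\tau_X(g\exp tu)\Big|_{t=0}=\eta_{Xl}(u).
\end{equation}
We have $\eta_X(v)=v(X)>0$. It follows from (\ref{ham}), (\ref{czero}), and
(\ref{sub}) that
\begin{equation}\label{margin}
Q(\eta_x)\geq{\textstyle\frac12}(1+|x|^2)^{m/2}\quad\mbox{for all}\quad x\in\R^n.
\end{equation}
In particular, $\eta_x\in C^*$.

Let $G=S_{n,m}$. Then (\ref{margin}) gives $Q(\eta_x)\geq\frac12\eta_x(v)$. By
(\ref{cont}), $\eta_x(u)\geq c|u|$ for all $x\in M$ and $u\in C$. So
Lemma~\ref{steep} applies to $\tau_0$.

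Let $G=G_{n,m}$. The covector $\eta_X$ depends continuously on $X$, and
$\eta_{tX}=t^m\eta_X$ for real $t\neq0$. Hence $\eta_X\in C^*$ for all $X\in M$.
However, $Q(\eta_X)=0$ if $X_0=0$, so we have to use several functions $\tau_X$
and the second term in (\ref{cont}). Choose a finite set $Y\subset M$ such that
the evaluations $\de_X$, $X\in Y$, form a basis of $V^*$, and put
$$\tau=\sum_{X\in Y}\tau_X.$$
Equip $V$ with the scalar product which is invariant under the orthogonal group
and makes the monomials orthogonal. Let $l\in L$ have singular values
$\sigma_0\geq\sigma_1\geq\dots\geq\sigma_n$. The operator $\mu\mapsto\mu\circ l$ on
$V^*$ takes $\de_X$ to $\de_{Xl}$. Its singular values are the products of $m$
numbers $\sigma_i$, and the second largest of them is $\sigma_0^{m-1}\sigma_1$.
Therefore its composition with any orthogonal projection of corank at most one
has norm at least $\sigma_0^{m-1}\sigma_1$.

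Let $u\in C$. Take the projection whose kernel is the restriction of $\ell_u$ to
$V$. Since $\eta_{Xl}$ restricts to $\de_{Xl}$, there is $X\in Y$ with
$$\dist(\eta_{Xl},\ell_u)\geq c\,\sigma_0^{m-1}\sigma_1,$$
where $c$ does not depend on $l$ and $u$. On the other hand,
$\eta_{Xl}(v)=|Xl|^m\leq|X|^m\sigma_0^m$. Apply (\ref{cont}) to this $X$, and
use $\eta_{Xl}(u)\geq0$ for the other points of $Y$. We get
$$\sum_{X\in Y}\eta_{Xl}(u)\geq c|u|\,\sigma_0^{m-2}\sigma_1^2
=c|u|\,\sigma_0^{m-4}(\sigma_0\sigma_1)^2\geq c|u|,$$
because $\det l=1$ implies $\sigma_0\geq1$ and $\sigma_0\sigma_1\geq1$. By
(\ref{dtau}), Lemma~\ref{steep} applies to $\tau$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{T1} and~\ref{T2}]
Take $m$, $F$, and $W$ from Lemma~\ref{fast}. The coefficients of $F$ and $W$ are
polynomials in $s$. Hence the condition of Lemma~\ref{lor} holds for all real $s$
if $K=N(1+s^2)^N$ with a large integer $N$. For each of the two groups,
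(\ref{Q}) then defines Lorentzian forms $Q_s$ with entries in $\mathbb Q[s]$, for
which $v$ is timelike. The sign of $\det Q_s$ is constant. So the matrices
$|\det Q_s|\,Q_s^{-1}$, multiplied by a suitable positive integer, form a
polynomial family with the cones (\ref{dual}).

Assertion (b) of both theorems follows from Lemmas~\ref{fast} and~\ref{gh}.
Assertion (a) of Theorem~\ref{T1} follows from Lemmas~\ref{fast} and~\ref{all}.
On $S_{n,m}$ there are no closed causal curves by Lemma~\ref{lor}, and for
$s\in A$ Lemmas~\ref{fast} and~\ref{half} give $\gR(C_s)=S^+_{n,m}$. In this case
$I=\{\chi>0\}$ and $I^{-1}=\{\chi<0\}$. Both sets are invariant under left
translations by $L\ltimes\cP_{m-1}$. Thus all points of this subgroup have the
same future and the same past.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
Let $A$ be the halting set. The metric with number $s$ is computable from $s$,
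since it is given by fixed integer polynomials. Each of the listed properties
holds either exactly for $s\in A$ or exactly for $s\in\N\setminus A$, as far as
$s\in\N$ is concerned. So it is undecidable. Both $A$ and $\N\setminus A$ are
infinite. Hence the set of real $s$ with the property is not a finite union of
points and intervals, and this excludes definability in an o-minimal structure.

It remains to enumerate the controllable rational metrics on $G=G_{n,m}$. The
linear action of $L$ on $\R^{n+1}$ and the affine action of $G$ on $V$ realize
$G$ as a closed group of matrices, with a rational basis of $\cG$. Fix a rational
$\ep\in(0,1)$ such that $\log g\in\cG$ whenever $g\in G$ and $\|g-e\|<\ep$. The
products $g=\exp u_1\cdots\exp u_N$ with rational $u_i\in\Int C$ lie in $I$ and
are dense in $\gR(C)$. Therefore $C$ is controllable if and only if one of them
satisfies $\|g-e\|<\ep$ and $-\log g\in\Int C$. These are strict inequalities
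between computable numbers, so a finite computation confirms them when they are
true.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C2}]
Keep $A$ and take $m$ divisible also by $n+1$. Choose a central division algebra
of degree $n+1$ over $\mathbb Q$ which splits over $\R$. Its elements of reduced
norm one define an anisotropic inner $\mathbb Q$-form of $\SL(n+1)$ with the group
of real points $L$. The arithmetic subgroups of this form are cocompact in $L$
\cite{BHC}. The center of $\SL(n+1,\mathbb C)$ acts trivially on forms of degree
$m$. Hence the cocycle with values in the adjoint group which defines our
$\mathbb Q$-form also defines a $\mathbb Q$-form of the representation $V$. It
follows that some arithmetic subgroup $\Gamma_1\subset L$ preserves a lattice
$\Gamma_2\subset V$. The subgroup $\Gamma=\Gamma_1\ltimes\Gamma_2$ is discrete and
cocompact in $G_{n,m}$.

A contractible closed timelike curve in $\Gamma\backslash G_{n,m}$ lifts to a
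closed timelike curve in $G_{n,m}$. Conversely, the fundamental group of
$G_{n,m}$ has order two, so any closed timelike curve in it becomes contractible
when it is traversed twice. Now the assertion follows from Theorem~\ref{T1}.
\end{proof}

\end{document}
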